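# Good Arm Identification without Gaps: The Optimal Excess Cost of Every Output

Claude

*Autonomous unpublished manuscript*

## Abstract

In good arm identification, an agent outputs the arms whose means exceed a threshold, one at a time, with error probability at most $\delta$. The upper bound of Kano et al. on the time of the $\lambda$-th output diverges as the $\lambda$-th and $(\lambda+1)$-th means approach each other. We give an algorithm with a finite-sample bound that has the optimal leading constant and needs no gap between arms. Up to logarithmic terms per arm, its excess over the leading term is $\Phi\log^{2/3}(1/\delta)$. Here $\Phi$ has order $K^{1/3}\lambda^{2/3}$ for $\lambda\le K/2$, and falls to order $(K-\lambda)\log^{1/3}\frac{eK}{K-\lambda}$ for larger $\lambda$. One run attains this rate for all $\lambda$, and we prove a matching lower bound even for algorithms that know $\lambda$. The algorithm also attains the locally optimal rate around each instance with a tie at the $\lambda$-th arm, and this rate counts only the tied arms.

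## 1 Introduction

In a stochastic multi-armed bandit, an agent pulls one of $K$ arms in each round and observes a random reward. Regret minimization scores the agent by the rewards it collects. Pure exploration scores it by the number of pulls it needs to answer a question about the means $\mu_1\ge\dots\ge\mu_K$. *Good arm identification* (GAI), introduced by Kano et al. (2019), is a pure-exploration problem with a stream of answers. An arm is good if its mean is at least a threshold $\xi$. The agent wants the time $\tau_\lambda$ at which it outputs its $\lambda$-th good arm to be small for all $\lambda$ at once.

Write $L=\log(1/\delta)$ and let $d$ be the binary relative entropy. Kano et al. proved a lower bound on $\mathbb E[\tau_\lambda]$ with leading term $\sum_{i\le\lambda}L/d(\mu_i,\xi)$. Their main theorem (Theorem 3 there) is an upper bound for their algorithm HDoC, and it has three limitations. Its leading term has $2(\mu_i-\xi)^2$ in place of $d(\mu_i,\xi)$. It diverges when any arm approaches the threshold, even an irrelevant one. It also diverges when $\mu_\lambda-\mu_{\lambda+1}\to0$. They left open how to handle nearly equal arms, and how to close the gap between their bounds when $K-\lambda$ is large.

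Later work has settled the first-order asymptotics. Degenne and Koolen (2019) did so for problems with several correct answers, such as finding a prescribed number of good arms, and Poiani et al. (2025) gave a non-asymptotic analysis of their algorithm. Cho et al. (2025) obtained the optimal constant for all $\tau_\lambda$ together, as $\delta\to0$ and for distinct means. Xing and Fellouris (2026) proved a similar result for simple hypotheses. Other finite-sample results give up the leading constant (Katz-Samuels and Jamieson, 2020; Jourdan et al., 2023). In this line, Li and Cheung (2026) determine the complexity for $\lambda=1$ up to polylogarithmic factors. None of these results determines how much time beyond the leading term the successive outputs require.

That excess is the cost of choosing which arms to certify. Pulls of an arm that is not output are wasted, while certifying a slightly worse arm takes longer. Trade-offs of this kind are known to produce the exponent $2/3$, for example in scheduling (Lee and Vojnovic, 2021), and they also arise in selection with sampling costs (Harding and Kandasamy, 2025). The difficulty in GAI lies in the many outputs. Pulls wasted for one output become useful for a later one, and an early output cannot be withdrawn when a later one calls for finer comparisons.

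Our contributions are threefold. First, we prove a lower bound on the excess with explicit dependence on $K$, $\lambda$, $\delta$ and the distance to the threshold. Second, we give one $\delta$-PAC algorithm that matches it up to constants for all $\lambda$ simultaneously, outside a corner described in Section 3.3. Third, we determine the local rate at a tie and show that the same algorithm adapts to it.

## 2 Good Arm Identification

In this section we recall the problem and state the lower bound.

### 2.1 Problem Formulation

Arm $i\in[K]$ gives independent Bernoulli rewards with unknown mean $\mu_i$. The threshold $\xi\in(0,1)$ and the error rate $\delta\le1/e$ are known. In the analysis we index the arms so that $\mu_1\ge\dots\ge\mu_K$.

The agent outputs distinct arms at rounds $\tau_1\le\tau_2\le\cdots$, and it stops at round $\tau_{\rm stop}$ by declaring that no good arm remains. If it makes fewer than $\lambda$ outputs, then $\tau_\lambda=\tau_{\rm stop}$, which may be infinite. The following definition is due to Kano et al.

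**Definition 1.** An algorithm is *$(\lambda,\delta)$-PAC* if it has two properties.

- When at least $\lambda$ arms are good, the probability that it stops before its $\lambda$-th output, or that one of its first $\lambda$ outputs is bad, is at most $\delta$.
- When fewer than $\lambda$ arms are good, the probability that it makes $\lambda$ outputs is at most $\delta$.

It is *$\delta$-PAC* if it is $(\lambda,\delta)$-PAC for all $\lambda\in[K]$.

For $\mu_\lambda>\xi$, the *excess* of an algorithm is
$$R_\lambda(\mu)=\mathbb E[\tau_\lambda]-\sum_{i\le\lambda}\frac{L}{d(\mu_i,\xi)} .$$

The letters $c,C$ denote positive constants that depend only on $\xi$ and may change from line to line. We also use the following notation.

| Symbol | Meaning |
|---|---|
| $d(x,y)$ | $x\log\frac xy+(1-x)\log\frac{1-x}{1-y}$ |
| $\Delta_i$ | $\lvert\mu_i-\xi\rvert$ |
| $d_i$ | $d(\mu_i,\xi)$, which satisfies $2\Delta_i^2\le d_i\le C\Delta_i^2$ |
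| $\Lambda_i$ | $\log(eKL)+\log\log(e/\Delta_i)$ |
| $\hat\mu_{i,n}$ | mean of the first $n$ rewards of arm $i$ |

The rate is governed by
$$\Phi(p,q)=\Big(\min\{p,q\}^2\,q\,\log\frac{e(p+q)}{q}\Big)^{1/3},\qquad \Phi(p,0)=0 .$$
This function is nondecreasing in both arguments. Since $q\log\frac{e(p+q)}q\le p+q$, it satisfies $\Phi(p,q)^3\le p^2(p+q)$.

### 2.2 Lower Bound on the Sample Complexity

Let $\mathcal M_\lambda(\Delta)$ be the set of instances whose $\lambda$-th largest mean is at least $\xi+\Delta$.

**Theorem 1.** There is $\delta_0>0$, depending only on $\xi$, such that the following holds for $\delta\le\delta_0$, $1\le\lambda\le K$ and $0<\Delta\le(1-\xi)/3$. Put $q=K-\lambda$. Every $(\lambda,\delta)$-PAC algorithm satisfies
$$\sup_{\mu\in\mathcal M_\lambda(\Delta)}R_\lambda(\mu)\ge\frac{c}{\Delta^2}\Big(\Phi(\lambda,q)L^{2/3}+q\log(\lambda+1)+\lambda\log\big((q+1)L\big)\Big).\tag{1}$$

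The proof is in Section 4. The terms $q\log(\lambda+1)$ and $\lambda\log(q+1)$ have known counterparts in top-$k$ identification (Simchowitz et al., 2017). The $\log L$ cost of testing an unknown mean is classical (Pollak, 1978). Theorem 1 shows that these costs and the $\Phi$ term are all paid on top of the exact leading term.

## 3 Algorithms

In this section we explain why simple rules fall short, and then give our algorithm and its guarantees.

### 3.1 Naive Algorithms

The following discussion is only motivation. An optimistic rule such as HDoC favours arms with few pulls, so it tends to divide its pulls among equal arms. One could instead pull every arm $n$ times and then certify the arms in empirical order. But the best $n$ depends on $\lambda$: it grows from about $(L/K)^{2/3}/\Delta^2$ for $\lambda=1$ to about $L^{2/3}(\log K)^{1/3}/\Delta^2$ for $\lambda=K-1$. It also depends on the unknown $\Delta$. Moreover, the empirical winners tend to be overestimated.

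We therefore raise the precision as outputs accumulate. We also use an index that is optimistic at first and *pessimistic* afterwards. A pessimistic index tends to improve as its arm is pulled, so the agent commits to one of several equal arms.

### 3.2 Proposed Algorithm

Define
$$b_0=\log\frac{2K^2}{\delta},\qquad b=b_0+\log b_0+3,\qquad \beta(n)=b+4\log\log(en).$$
Let $g(x)=\operatorname{sign}(x-\xi)\sqrt{d(x,\xi)}$, and put
$$\theta_i=g(\mu_i),\qquad \hat\theta_{i,n}=g(\hat\mu_{i,n}),\qquad z_{i,n}=\sqrt n\,\hat\theta_{i,n}.$$

A precision level $\rho\in[1/b,b]$ determines
$$w_\rho=\big(b^2\min\{\rho,\rho^2\}\big)^{1/6},\qquad \ell_\rho=\max\{1,\rho\},\qquad \eta_\rho=\sqrt{\ell_\rho}/w_\rho .$$
These satisfy $1\le\ell_\rho\le w_\rho^2\le b$, so $\eta_\rho\le1$. The index of an arm and its estimated certification time are
$$I^\rho_{i,n}=\frac1{\sqrt n}\max\Big\{w_\rho,\ z_{i,n}-\eta_\rho\sqrt{w_\rho (z_{i,n})_+}\Big\},\qquad F^\rho_{i,n}=\max_{1\le t\le n}\frac{b}{(I^\rho_{i,t})^2},\qquad F^\rho_{i,0}=0 .$$

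**Algorithm 1 (Pessimistic Scheduling).** The inputs are $\xi$, $\delta$ and an integer $n_0\ge0$. Put $\gamma=\sqrt{\log(Kb)/n_0}$, with $\gamma=\infty$ if $n_0=0$.

*Main routine.*

1. Pull each arm $n_0$ times and sort the arms by empirical mean. Split the list into groups wherever two neighbours differ by more than $2\gamma$, and discard these samples. If $n_0=0$, there is a single group.
2. Process the groups from highest to lowest. For a group of $k$ arms, make all its arms active, set their pull counts $N_i$ and offsets $s_i$ to zero, and draw a uniformly random order for breaking ties. While some arm is active, repeat the following.
   - Let $j-1$ be the number of arms that this routine has output from the group. Let $\rho$ be the smallest element of $\{2^h:h\in\mathbb Z\}$ that is at least $\max\{1/b,\ \log\frac{k+1}{k+1-j}\}$.
   - If $\rho$ has just increased and $\rho\ge2$, set $s_i\leftarrow N_i$ for every arm of the group.
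   - With $F_i=F^\rho_{i,N_i}$, pull the active arm $i$ that minimizes $\max\{F_i-s_i,\ F_i/2\}$, and increase $N_i$ by one.
   - If $z_{i,N_i}\ge\sqrt{\beta(N_i)}$, output $i$ and deactivate it. If $z_{i,N_i}\le-\sqrt{\beta(N_i)}$, deactivate it.
3. Stop.

*Backup routine.* Pull all $K$ arms cyclically. Output arm $i$ when the backup's own samples give $z_{i,n}\ge\sqrt{\beta(n)}$.

Every $(\lceil L\rceil+1)$-th round goes to the backup, and the other rounds go to the main routine. The routines share no information, so one may pull an arm that the other has output. Repeated outputs are suppressed. The algorithm stops when the main routine stops or all arms have been output.

The sampling rule imitates shortest-remaining-time scheduling (Schrage, 1968). Taking a running extremum of an index recalls Weber (1992). Running routines in parallel to control an expectation follows Chen and Li (2015).

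**Theorem 2.** Algorithm 1 is $\delta$-PAC.

The proof is in Appendix A. For the sample complexity, call $h\in\{0,\dots,K\}$ a *cut* if $h\in\{0,K\}$ or $\mu_h-\mu_{h+1}>4\gamma$.

**Theorem 3.** Let $\mu_\lambda>\xi$. Let $p\ge1$ and $q\ge0$ be such that $\lambda-p$ and $\lambda+q$ are cuts; the choice $(p,q)=(\lambda,K-\lambda)$ is always allowed. Then Algorithm 1 satisfies
$$\mathbb E[\tau_\lambda]\le\sum_{i\le\lambda}\frac{L}{d(\mu_i,\xi)}+\frac{C}{\Delta_\lambda^2}\Big(\Phi(p,q)L^{2/3}+q\log(p+1)+\lambda\Lambda_\lambda\Big)+2Kn_0 .\tag{2}$$
On every instance with no mean equal to $\xi$,
$$\mathbb E[\tau_{\rm stop}]\le\sum_{i\le K}\frac{L+C\Lambda_i}{d(\mu_i,\xi)}+2Kn_0 .$$

The proof is in Appendix B. In the following corollary, let $n_0^*=\lfloor(\log L)^2/K\rfloor$.

**Corollary 1.**

(a) *Global optimality.* In the setting of Theorem 1, suppose that
$$K\log(e/\Delta)\le\big((K-\lambda+1)L\big)^\alpha\tag{3}$$
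for some $\alpha\ge1$. Then the worst-case excess of Algorithm 1 over $\mathcal M_\lambda(\Delta)$ is at most $C\alpha$ times the right side of (1). This holds for every $\lambda$ if $n_0=0$, and for every $\lambda<K$ if $n_0=n_0^*$.

(b) *Local optimality.* Fix an instance with $\xi<\mu_\lambda<1$, and let $\lambda-p+1,\dots,\lambda+q$ be its arms with mean $\mu_\lambda$. Let $\mathcal N$ be a sufficiently small fixed neighbourhood of this instance. As $\delta\to0$, Algorithm 1 with $n_0=n_0^*$ satisfies
$$\sup_{\mathcal N}R_\lambda\le C\,\frac{\Phi(p,q)}{\Delta_\lambda^2}L^{2/3}+O(\log^2L).$$
If $q\ge1$, every $(\lambda,\delta)$-PAC algorithm satisfies
$$\sup_{\mathcal N}R_\lambda\ge c\,(1-\mu_\lambda)\frac{\Phi(p,q)}{\Delta_\lambda^2}L^{2/3}-O(1).$$

*Proof.* For (a), condition (3) gives $\Lambda_\lambda\le C\alpha\log((K-\lambda+1)L)$ on $\mathcal M_\lambda(\Delta)$. If $\lambda<K$, then $\Phi\ge1$, so the $\Phi$ term absorbs $2Kn_0^*$.

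For (b), note that $\gamma\to0$ as $\delta\to0$. Hence $\lambda-p$ and $\lambda+q$ are eventually cuts throughout $\mathcal N$, and (2) gives the upper bound. The lower bound is Lemma 2 below, whose $\epsilon$ tends to zero. ∎

**Remark 1.** The assumption $\mu_\lambda>\mu_{\lambda+1}$ of Kano et al. is the case $q=0$ of part (b). Our bound then exceeds the optimal leading term by $O((\log\log\frac1\delta)^2)$. Their bound exceeds it by a multiple of $\log\frac1\delta$.

**Remark 2.** The optimal excess is neither additive nor monotone in $\lambda$. The coefficient of $L^{2/3}$ has order $K$ at $\lambda=K/2$, but only order $(\log K)^{1/3}$ at $\lambda=K-1$. Thus the algorithm later recovers almost all of the time that it loses on its early outputs.

### 3.3 Gap between Lower and Upper Bounds

With $n_0=0$, the only difference between (1) and (2), apart from constants, is the logarithm multiplying $\lambda$. For fixed $K$ and $\Delta$, condition (3) holds for all $\lambda$ once $\delta$ is small. It also holds with $\alpha=4$ for every $\delta$ if $\lambda\le K-\sqrt K$ and $\Delta\ge e^{1-K}$. This covers the regime of large $K-\lambda$ raised by Kano et al.

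We do not determine that logarithm when (3) fails, and we do not identify the constants. Our optimality statements are minimax, globally or locally. On particular instances with many good arms and moderate $\delta$, subsampling methods such as that of Li and Cheung (2026) can be faster.

## 4 Proof of Theorem 1

We prove the theorem from two lemmas. We may assume $\mathbb E[\tau_\lambda]<\infty$ on every instance whose excess we bound from below. In this section $N_i$ is the number of pulls of arm $i$ up to $\tau_\lambda$. Let $S$ be the set of the first $\lambda$ outputs, with $S=\emptyset$ if there are fewer than $\lambda$.

On every instance,
$$\mathbb P[S\text{ contains an arm with mean}\le\xi]\le\delta .\tag{4}$$
For means below $\xi$, this follows from the two cases of Definition 1. It extends to means equal to $\xi$ because the probability of an event determined by finitely many rounds is continuous in $\mu$.

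Relabelling a set of arms uniformly at random before the run preserves the PAC property and averages the excess over the relabellings. We use this to make the algorithm symmetric in those arms.

**Lemma 1.** Let $\mathbb P'$ be the law after replacing $\mu_i$ by $y\in(0,1)$. Let $Z$ be the log-likelihood ratio of $\mathbb P$ to $\mathbb P'$ at time $\tau_\lambda$. Let $A\subset\{\tau_\lambda<\infty\}$ be an event determined at that time, with $P=\mathbb P[A]$ and $P'=\mathbb P'[A]$. Then
$$\mathbb E[Z1_A]\ge P\log(P/P'),\tag{5}$$
$$d(\mu_i,y)\,\mathbb E[N_i]=\mathbb E[Z]\ge d(P,P')\ge P\log(1/P')-\log2,\tag{6}$$
$$(\mu_i-y)^2\,\mathbb E[N_i1_A]-2P\log\tfrac1P\ \le\ \mathbb E[Z1_A]\ \le\ \frac{(\mu_i-y)^2}{y(1-y)}\,\mathbb E[N_i1_A]+P\log\tfrac1P.\tag{7}$$

*Proof.* We have $P'\ge\mathbb E[e^{-Z}1_A]$, and Jensen's inequality conditionally on $A$ gives (5). Wald's identity and (5), applied to $A$ and to $\{\tau_\lambda<\infty\}\setminus A$, give (6). This is the argument of Kaufmann et al. (2016).

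Let $\psi$ be the logarithmic moment generating function of one increment of $Z$. Optional stopping gives $\mathbb E[e^{tZ-\psi(t)N_i}]\le1$. Jensen's inequality on $A$ then gives
$$t\,\mathbb E[Z1_A]\le\psi(t)\,\mathbb E[N_i1_A]+P\log(1/P).$$
Now use the $\chi^2$ bound $\psi(1)\le(\mu_i-y)^2/(y(1-y))$ and the Hellinger bound $\psi(-1/2)\le-(\mu_i-y)^2/2$. ∎

**Lemma 2.** Consider an instance whose arms with mean $x=\xi+\Delta\in(\xi,1)$ are $\lambda-p+1,\dots,\lambda+q$, where $p,q\ge1$. Let $\Delta_+$ be the smallest positive value of $\mu_i-\xi$. Put
$$r=\min\{p,q\},\qquad \kappa=\log\frac{e(p+q)}q,\qquad \epsilon=\Delta\Big(\frac{q\kappa}{rL}\Big)^{1/3}.$$
Assume that $\delta\le1/40$, that $\epsilon\le\min\{\Delta,(1-x)/2\}$, and that no mean lies in $(x,x+\epsilon)$. Then, for every $(\lambda,\delta)$-PAC algorithm, raising some of the tied arms to $x+\epsilon$ produces an instance with
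$$R_\lambda\ge c(1-x)\frac{\Phi(p,q)L^{2/3}}{\Delta^2}-\frac{C\lambda\log(eK/\lambda)}{\Delta_+^2}.$$

*Proof.* Make the algorithm symmetric in the tied arms. Instance 0 raises the arms $\lambda-p+1,\dots,\lambda$, and instance 1 also raises arm $\lambda+1$. In either instance, let $\pi_i=\mathbb P[i\in S]$. Let $\mathcal C$ be the event that $S$ is nonempty and contains only arms with mean above $\xi$. By (4) and Definition 1, $\mathbb P[\mathcal C]\ge1-2\delta$.

For an arm with $\mu_i>\xi$, take $y=\xi$. Apply (5) on $\{i\in S\}$ and the left side of (7) on $\{i\notin S\}$. Since $(1-\pi)\log\frac1{1-\pi}\le\pi$, we get
$$d_i\,\mathbb E[N_i]\ge\pi_i(L+\log\pi_i-2)+\Delta_i^2\,\mathbb E[N_i1_{i\notin S}].$$
Divide by $d_i$ and sum over these arms. We have $\lambda(1-2\delta)\le\sum\pi_i\le\lambda$, and concavity gives $\sum\pi_i\log(1/\pi_i)\le\lambda\log(eK/\lambda)$.

Let $u=\sum_{i:\,\xi<\mu_i\le x}\pi_i$ and $t=1/d(x+\epsilon,\xi)$. Subtracting $t$ from each $1/d_i$ shows that
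$$\sum_{i:\,\mu_i>\xi}\frac{\pi_i}{d_i}-\sum_{i\le\lambda}\frac1{d_i}\ge u\Big(\frac1{d(x,\xi)}-t\Big)-2\lambda\delta t .$$
Convexity gives $d(x+\epsilon,\xi)\ge(1+\epsilon/\Delta)\,d(x,\xi)$. Hence, in both instances,
$$R_\lambda\ge\frac{cLu\epsilon}{\Delta^3}+c\sum_{i:\,\mu_i>\xi}\mathbb E[N_i1_{i\notin S}]-\frac{C\lambda\log(eK/\lambda)}{\Delta_+^2}.\tag{8}$$
The choice of $\epsilon$ makes $Lr\epsilon/\Delta^3=q\kappa/\epsilon^2=\Phi(p,q)L^{2/3}/\Delta^2$. If $u\ge r/10$ in either instance, the first term of (8) proves the lemma.

Otherwise, let $A=\mathcal C\cap\{\lambda+1\notin S\}$. In instance 0, symmetry among the $q$ unraised tied arms gives
$$P:=\mathbb P_0[A]\ge1-2\delta-\frac r{10q}\ge0.85 .$$
In instance 1, on $\mathcal C$, the number of raised arms outside $S$ is at most one plus the number of arms in $S$ with mean at most $x$. Symmetry among the $p+1$ raised arms gives
$$P':=\mathbb P_1[A]\le\frac{1+r/10}{p+1}\le0.55\,\frac{r+1}{p+1}.$$
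Combining (5) with the right side of (7) for arm $\lambda+1$,
$$\frac{C\epsilon^2}{1-x}\,\mathbb E_0[N_{\lambda+1}1_A]\ge P\log\frac{P^2}{P'}\ge0.85\log\Big(1.3\,\frac{p+1}{r+1}\Big)\ge c\kappa .$$
The last step uses $\frac{p+1}{r+1}\ge\max\{1,\frac{p+q}{4q}\}$. By symmetry, the second term of (8) in instance 0 is at least $c(1-x)q\kappa/\epsilon^2$. ∎

*Proof of Theorem 1.* Make the algorithm symmetric in all arms. Write $\bar R=\Delta^2\sup_{\mathcal M_\lambda(\Delta)}R_\lambda$ and $\Phi=\Phi(\lambda,q)$.

*Step 1: the term $\lambda\log L$.* Let $G=\lceil L^{1/4}\rceil$ and $x_h=\xi+\Delta(1+h/G)$ for $h\in[G]$. Give the first $\lambda$ arms means in this grid, and give the others mean $\xi/2$. Fix $i\le\lambda$ and the other means. Write $\mathbb P_h$ for the law with $\mu_i=x_h$ and $\mathbb P_0$ for the law with $\mu_i=\xi$.

With $n=\lceil\xi(1-\xi)L/(8\Delta^2)\rceil$, define the disjoint events
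$$A_h=\{i\in S,\ N_i\ge n,\ |\hat\mu_{i,n}-x_h|<\Delta/(2G)\}.$$
By (4), $\sum_h\mathbb P_0[A_h]\le\delta$.

The likelihood ratio of $n-1$ rewards has second moment at most $e^{L/2}$ under $\mathbb P_0$. Cauchy–Schwarz and (4) therefore give $\mathbb P_h[i\in S,N_i<n]\le\delta^{1/4}$. Together with Hoeffding's inequality, for small $\delta_0$ this yields
$$\mathbb P_h[A_h]\ge1-\delta-\delta^{1/4}-2e^{-c\sqrt L}\ge1-1/L .$$
Now (6) gives
$$d(x_h,\xi)\,\mathbb E_h[N_i]-L+2\ge(1-1/L)\log\frac{\delta}{\mathbb P_0[A_h]}\ge0 .$$
By Jensen's inequality, the middle expression averages over $h$ to at least $(1-1/L)\log G$. So the average of $\mathbb E_h[N_i]-L/d(x_h,\xi)$ is at least $(c\log L-C)/\Delta^2$. Average over the other grid means and sum over $i\le\lambda$. For small $\delta_0$ we obtain
$$\bar R\ge c\lambda\log L.\tag{9}$$

*Step 2: the other logarithmic terms.* Give the first $\lambda$ arms mean $\xi+\Delta$ and the others mean $y\in(0,\xi)$. The event $A=\{S=[\lambda]\}$ has probability at least $1-\delta$.

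If one good arm is lowered to $y$, symmetry and Definition 1 give $\mathbb P'[A]\le\delta/(q+1)$. If one bad arm is raised to $\xi+\Delta$, symmetry gives $\mathbb P'[A]\le1/(\lambda+1)$. By (6),
$$d(\xi+\Delta,y)\,\mathbb E[N_i]\ge L+\tfrac12\log(q+1)-2\qquad(i\le\lambda),$$
$$d(y,\xi+\Delta)\,\mathbb E[N_i]\ge c\log(\lambda+1)\qquad(i>\lambda).$$
Summing and letting $y\uparrow\xi$ gives
$$\bar R\ge c\big(\lambda\log(q+1)+q\log(\lambda+1)\big)-C\lambda.\tag{10}$$

*Step 3: the term $\Phi L^{2/3}$.* Assume $q\ge1$, and consider Lemma 2 for the instance with all means equal to $\xi+\Delta$. If $\epsilon>\Delta$, then $\Phi L^{2/3}\le q\kappa\le K$, which the other terms of (1) already cover. Otherwise the lemma applies. Since $\lambda\log(eK/\lambda)\le C(\lambda+\Phi)$, it gives
$$\bar R\ge c\Phi L^{2/3}-C\Phi-C\lambda.\tag{11}$$
For small $\delta_0$, the term $C\Phi$ is absorbed by the first term. By (9), the terms $C\lambda$ in (10) and (11) are at most $C\bar R$. Adding the three bounds proves (1). ∎

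## 5 Conclusion

We removed the gap assumptions from the sample complexity of good arm identification while attaining the optimal leading constant. Choosing $p$ of $p+q$ nearly equal arms costs an excess of order $\Phi(p,q)\log^{2/3}(1/\delta)/\Delta^2$. One algorithm attains this cost for every output, without knowing $\lambda$, $\Delta$ or which arms are tied. The exact constants and the regime outside (3) remain open.

## A Proof of Theorem 2

In both appendices, each arm has three independent infinite reward sequences: one for Step 1, one for Step 2 and one for the backup. The next lemma uses the peeling argument of Garivier and Cappé (2011). We need the maximal Chernoff bound
$$\mathbb P[\exists n\ge t:\hat\mu_{i,n}\ge x]\le e^{-t\,d(x,\mu_i)}\qquad(x\ge\mu_i),\tag{12}$$
and its mirror image. Both follow from Ville's inequality.

**Lemma 3.** If $\mu_i\le\xi$, then $\mathbb P[\exists n:z_{i,n}\ge\sqrt{\beta(n)}]\le e^{-b_0}$. If $\mu_i\ge\xi$, then $\mathbb P[\exists n:z_{i,n}\le-\sqrt{\beta(n)}]\le e^{-b_0}$.

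*Proof.* By symmetry and monotonicity, it suffices to prove the first claim for $\mu_i=\xi$. Let $v=b/(b-1)$, so that $v\le2$ and $\log v\ge1/b$. A crossing at $n\in[v^h,v^{h+1})$ requires $\hat\mu_{i,n}>\xi$ and $d(\hat\mu_{i,n},\xi)\ge\beta(v^h)/v^{h+1}$. By (12), this has probability at most
$$e^{-\beta(v^h)/v}\le e^{1-b}(1+h/b)^{-2}.$$
The sum over $h\ge0$ is at most
$$e^{1-b}(1+b)=e^{-b_0}\,\frac{4+b_0+\log b_0}{e^2b_0}\le e^{-b_0}.\qquad∎$$

*Proof of Theorem 2.* By Lemma 3, with probability at least $1-2Ke^{-b_0}\ge1-\delta$, neither routine outputs a bad arm and the main routine rejects no good arm. On this event every output is good, and the algorithm stops only after all good arms have been output. ∎

## B Proof of Theorem 3

Lemmas 4–7 concern a single arm, and we drop the indices $i$ and $\rho$ where no confusion can arise. Lemma 8 treats one group.

For a nonnegative random variable $V$ and $\ell\ge1$, write $V\preceq_\ell v$ if $\mathbb P[V>Cyv]\le Ce^{-\ell\sqrt y}$ for all $y\ge1$. Integrating the tail gives
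$$\mathbb E[V^3]\le Cv^3,\qquad \mathbb E[(V-Cv)_+]\le Cve^{-\ell}.\tag{13}$$

**Lemma 4.** For all $t,u>0$, $\ \mathbb P[\exists n\ge t:|\hat\theta_n-\theta|\ge u]\le2e^{-ctu^2}$.

*Proof.* The function $g$ is increasing and smooth on $(0,1)$. Near the endpoints, $g'(x)=O(\log\frac1{x(1-x)})$. Hence $\phi\mapsto g(\sin^2\phi)$ is Lipschitz on $[0,\pi/2]$. For $x=\sin^2\phi$ and $y=\sin^2\phi'$, Jensen's inequality gives
$$d(x,y)\ge-2\log\cos(\phi-\phi')\ge(\phi-\phi')^2\ge c\,(g(x)-g(y))^2 .$$
Now apply (12) and its mirror image. ∎

Let $T_i=\inf\{n:z_{i,n}\ge\sqrt{\beta(n)}\}$ be the certification time of arm $i$.

**Lemma 5.** If $\mu_i>\xi$, then
$$\mathbb E[T_i]\le\frac{L+C\Lambda_i}{d_i},\qquad \mathbb P\big[\sqrt b-\theta_i\sqrt{T_i}>u\big]\le Ce^{-cu^2}\quad(u\ge0).$$
If $\mu_i<\xi$, the same bound on the expectation holds for the time of crossing $-\sqrt{\beta(n)}$.

*Proof.* Let $Z_n$ be the log-likelihood ratio of $\mu_i$ to $\xi$ after $n$ rewards. It satisfies $Z_n\le(z_n)_+^2$, and its increments are at most $\log(1/\xi)$. Therefore $Z_{T\wedge t}\le\beta(T\wedge t)+C$.

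Put $v=\mathbb E[T\wedge t]$. Wald's identity and the concavity of $\beta$ give $d_iv\le\beta(v)+C$. Since $\beta(v)\le2b\sqrt v$, we get $v\le(Cb/d_i)^2$. Substituting this back gives $d_iv\le L+C\Lambda_i$. Let $t\to\infty$. The case $\mu_i<\xi$ is symmetric.

For the tail, take $0\le2u\le\sqrt{b_0}$, $n=\lfloor(\sqrt{b_0}-2u)^2/\theta^2\rfloor$ and $y=(\sqrt{b_0}-u)^2$. The case $n=0$ is trivial. Otherwise $Z_n>y$ implies $\sqrt n(\hat\theta_n-\theta)>u$. Changing measure to $\xi$ and using Lemmas 3 and 4,
$$\mathbb P[T\le n]\le e^{y-b_0}+\mathbb P[Z_n>y]\le e^{-u^2}+2e^{-cu^2}.$$
The claim follows because $\sqrt b\le\sqrt{b_0}+2$. ∎

For $\mu_i>\xi$, define
$$M_i^\rho=\min\{\theta_i,\ \inf_nI^\rho_{i,n}\},\qquad \bar F_i^\rho=b/(M_i^\rho)^2,\qquad e_i^\rho=(\bar F_i^\rho-T_i)_+ .$$
Thus $\bar F_i^\rho$ bounds every estimate $F^\rho_{i,n}$, and $e_i^\rho$ bounds the amount by which $T_i$ is ever overestimated.

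**Lemma 6.** We have $\theta/M\le1+2\eta+Y/w$ for a variable $Y\ge0$ with $\mathbb P[Y>u]\le2e^{-cu^2}$. Moreover, $e_i^\rho\preceq_{\ell_\rho}b\eta_\rho/\theta_i^2$.

*Proof.* Suppose $I_n<x$. Then $n>w^2/x^2$, and consequently $\hat\theta_n-\eta\sqrt{x(\hat\theta_n)_+}<x$. As $\eta\le1$, this forces $\hat\theta_n<(1+2\eta)x$.

Take $x=\theta/(1+2\eta+u/w)$. Then $M<x$ implies $\hat\theta_n<\theta-ux/w$ for some $n>w^2/x^2$. Lemma 4 gives the first claim.

With $Y'=(\sqrt b-\theta\sqrt T)_+$, we have
$$\theta^2e_i^\rho\le b\big[(1+2\eta+Y/w)^2-1\big]+2\sqrt b\,Y'.$$
For $y\ge1$, both $Y$ and $Y'$ are at most $C\sqrt{\ell y}=C\eta w\sqrt y$, except with probability $Ce^{-\ell y}$. Since $w\le\sqrt b$, the right side is then at most $Cb\eta y$. ∎

The next lemma shows that the algorithm commits to an arm. A pull is *at count $t$* if $N_i=t$ just before it. For $X>0$, $\ell\ge1$ and an integer $n\ge16X$, let
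$$E_i(n,X,\ell)=\Big\{|\hat\theta_{i,t}-\theta_i|\le\tfrac18\sqrt\ell\,(nX)^{-1/4}\text{ for all }t\ge n\Big\}.$$
By Lemma 4,
$$\mathbb P[E_i(n,X,\ell)^c]\le2e^{-c\ell\sqrt{n/X}}.\tag{14}$$

**Lemma 7.** Suppose that $E_i(n,X,\ell)$ holds for some $\ell\le\ell_\rho$, and that $\hat\theta_{i,n}\ge w_\rho/\sqrt X$. If the main routine pulls arm $i$ at level $\rho$ at a count of at least $4n$, then it keeps pulling that arm until it outputs it.

*Proof.* Let $y_t=\eta\sqrt{w(\hat\theta_t)_+}\,t^{-1/4}$, so that $I_t=\max\{w/\sqrt t,\ \hat\theta_t-y_t\}$. The assumptions give $z_n\ge4w$. Hence $y_n\le\hat\theta_n/2$ and $I_n=\hat\theta_n-y_n$.

They also give $y_n\ge\sqrt\ell\,(nX)^{-1/4}$. For $t\ge n$, it follows that $|\hat\theta_t-\hat\theta_n|\le y_n/4\le\hat\theta_n/8$. In particular $\hat\theta_t>0$, so the arm is not rejected.

For $t\ge4n$ we get $y_t\le\sqrt{9/8}\cdot4^{-1/4}y_n=\frac34y_n$. Therefore
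$$I_t\ge\hat\theta_n-\tfrac14y_n-\tfrac34y_n=I_n .$$
So further pulls do not change $F_i$. The priorities of the other arms do not change either, and arm $i$ remains the minimizer. ∎

For $\mu_i>\xi$, take $X=4w_\rho^2/\theta_i^2$. Let $W_i^\rho$ be four times the least integer $n\ge16X$ for which $E_i(n,X,\ell_\rho)$ holds. For this $n$ we have $\hat\theta_{i,n}\ge\theta_i/2=w_\rho/\sqrt X$. Thus Lemma 7 applies to every pull at level $\rho$ at a count of at least $W_i^\rho$. By (14) and $\theta_i\le C$,
$$W_i^\rho\preceq_{\ell_\rho}w_\rho^2/\theta_i^2 .\tag{15}$$

**Lemma 8.** Let $\mu_\lambda>\xi$, and run Step 2 on the fixed group $\{\lambda-p+1,\dots,\lambda+q\}$. Let $H=\{\lambda-p+1,\dots,\lambda\}$, and let $\sigma$ be the number of pulls until the $p$-th output. There is an event $\mathcal G$, determined by the Step 2 rewards of $H$, such that $\mathbb P[\mathcal G^c]\le pe^{-b_0}+1/(Kb^2)$ and
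$$\mathbb E[\sigma1_{\mathcal G}]\le\sum_{i\in H}\mathbb E[T_i]+\frac C{\theta_\lambda^2}\Big(\Phi(p,q)L^{2/3}+q\log(p+1)+p\Lambda_\lambda\Big).$$

*Proof.* Put $k=p+q$ and $\Phi=\Phi(p,q)$. Call the arms in $H$ *top* and the other $q$ arms *lower*. Sums and maxima over $\rho$ range over the levels assigned to $j=1,\dots,p$. These form a deterministic set of at most $p$ values. Let $w_*$ be the largest $w_\rho$. Since $w_\rho$ grows geometrically,
$$\sum_\rho w_\rho^2\le Cw_*^2,\qquad\sum_\rho w_\rho^{-2}\le C,\qquad\sum_\rho\frac{w_\rho^6}{b^2}\le\sum_\rho\rho\le C\Lambda_\lambda.\tag{16}$$

*Step 1: the event $\mathcal G$.* Let $X=\max_{\rho,\,i\in H}2w_\rho^2/(M_i^\rho)^2$. Lemma 6 and a union bound over at most $p^2$ pairs give
$$\mathbb E[X]\le C\big(w_*^2+\log(p+1)\big)/\theta_\lambda^2 .$$
Let $\mathcal G$ be the event that $X\le Kb^2\,\mathbb E[X]$ and that no top arm ever has $z_{i,n}\le-\sqrt{\beta(n)}$. Its probability is as claimed, by Markov's inequality and Lemma 3. If $q=0$, then $\sigma=\sum_{i\in H}T_i$ on $\mathcal G$. From now on assume $q\ge1$ and work on $\mathcal G$.

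Before the $p$-th output, some top arm is active. Suppose that arm $a$ is pulled at level $\rho$ while the top arm $i$ is active. The sampling rule gives
$$F_a\le2\bar F_i^\rho\le bX/w_\rho^2,\qquad F_a-s_a\le\bar F_i^\rho-s_i+(s_i-\bar F_i^\rho/2)_+ .\tag{17}$$
If this pull is at count $n\ge1$, then $z_{a,n}<\sqrt{\beta(n)}$. Since also $w_\rho^2\le b$, we have $I_{a,n}^\rho\le\sqrt{\beta(n)/n}$. Hence
$$n\le\beta(n)F_a/b\le\beta(n)X,$$
which implies $n\le(2bX)^2$. So $\sigma$ is finite. Moreover, there is a deterministic $B\in[b,\,b+C\Lambda_\lambda]$ such that every such pull, including one at count zero, satisfies
$$n\le(B/b)F_a.\tag{18}$$

*Step 2: lower arms that are not output.* For a lower arm $a$, let $n_a$ be the least integer $n\ge16X$ for which $E_a(n,X,1)$ holds. The variable $X$ is independent of this arm, so (14) gives $\mathbb E[n_a]\le C(1+\mathbb E[X])$.

Fix a level $\rho$. If $\hat\theta_{a,n_a}<w_\rho/\sqrt X$, then $I^\rho_{a,n_a}<w_\rho/\sqrt X$, and (17) rules out a pull at any count of at least $n_a$. Otherwise Lemma 7 applies. Thus, at each of the first $p$ output times, a lower arm that has not been output has $N_a\le4n_a$.

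*Step 3: an exchange argument.* Divide the run into *blocks*. The first block consists of all levels $\rho\le1$, and each level $\rho\ge2$ is a block of its own. Every block ends with an output, and $s_i$ is the count of arm $i$ at the start of the current block.

For the analysis only, we maintain a set $\mathcal T$ of $p$ arms, initially $H$. Suppose that a block ends with the $j$-th output. Let $D$ be the set of arms outside $\mathcal T$ that were output in this block. Let $\mathcal P$ be the set of members of $\mathcal T$ that have not been output. Then $|D|\le q$ and $|\mathcal P|=p-j+|D|$.

Choose a uniformly random injection $\iota:D\to\mathcal P$, and replace $\iota(D)$ by $D$ in $\mathcal T$. After this update, $\mathcal T$ contains every output arm, and its other members are active top arms. No arm is removed twice, because an arm can return only by being output.

The quantity $\sum_{i\in\mathcal T}T_i+\sum_{i\notin\mathcal T}N_i$ starts at $\sum_{i\in H}T_i$ and ends at $\sigma$. In one block it increases by
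$$\sum_{a\in D}\big[(T_a-s_a)-(T_{\iota(a)}-s_{\iota(a)})\big]+\sum_{i\notin\mathcal T}(N_i-s_i),\tag{19}$$
where $\mathcal T$ is the updated set.

Let $a\in D$ be output at level $\rho(a)$, and put $i=\iota(a)$. Apply (17) and (18) to the last pull of $a$, which is at count $T_a-1$. Lemma 7 gives $s_i\le\max_\rho W_i^\rho$, and we have $\bar F_i^\rho\ge b/\theta_i^2$. So the bracket in (19) is at most $e_i^{\rho(a)}+o_i$, where
$$o_i=1+2(B-b)\max_\rho(M_i^\rho)^{-2}+\sum_\rho\Big(W_i^\rho-\frac b{2\theta_i^2}\Big)_+ .$$
Lemma 6 and (16) give $\mathbb E[\max_\rho(M_i^\rho)^{-2}]\le C/\theta_i^2$. For the last sum, use $(W-y)_+\le W^3/y^2$ together with (13), (15) and (16). We obtain $\mathbb E[o_i]\le C\Lambda_\lambda/\theta_\lambda^2$.

Let $O_\rho$ be the set of top arms outside $\mathcal T$ after the block containing level $\rho$. These arms have not been output by the end of that block. By Lemma 7, each $i\in O_\rho$ is pulled at most $W_i^\rho$ times at level $\rho$. Let $D_0$ be the set $D$ of the first block. Summing (19) over the blocks and using Step 2 gives
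$$\sigma\le\sum_{i\in H}(T_i+o_i)+4\sum_{a\text{ lower}}n_a+\sum_\rho\sum_{i\in O_\rho}W_i^\rho+\sum_{\rho\ge2}\sum_{i\in O_\rho}e_i^\rho+\sum_{a\in D_0}e_{\iota(a)}^{\rho(a)}.\tag{20}$$

*Step 4: the sums over $O_\rho$.* Condition on all rewards and on the tie-breaking order, so that only the injections are random. Consider a block that ends with output $j$, and let $\ell$ be its value of $\ell_\rho$. Then $k+1-j\ge ke^{-\ell}$. In this block, a given top arm is removed with probability at most
$$\frac{|D|}{p-j+|D|}\le\frac q{k-j}\le\frac{2qe^\ell}k,$$
where the first fraction is read as zero if $D$ is empty. Different blocks have different values of $\ell\in\{1,2,4,\dots\}$. Hence $i\in O_\rho$ has conditional probability at most $4qe^{\ell_\rho}/k$.

Also $|O_\rho|\le q$. So if the variables $V_i\preceq_{\ell_\rho}v$ are functions of the rewards, then (13) gives
$$\mathbb E\Big[1_{\mathcal G}\sum_{i\in O_\rho}V_i\Big]\le Cqv+\frac{4qe^{\ell_\rho}}k\sum_{i\in H}\mathbb E[(V_i-Cv)_+]\le Cqv .$$
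Apply this to $W_i^\rho$, and to $e_i^\rho$ for $\rho\ge2$, where $b\eta_\rho=w_\rho^2$. By (16), the two double sums in (20) contribute at most $Cqw_*^2/\theta_\lambda^2$.

*Step 5: the first block.* For $\rho\le1$, Lemma 6 gives $\|e_i^\rho\|_2\le Cb^{2/3}\rho^{-1/3}/\theta_\lambda^2$. Also, the $j$-th output can occur at level $\rho$ only if $j\le2k\rho$. We show that the last sum in (20) contributes at most $C\Phi b^{2/3}/\theta_\lambda^2$.

Suppose first that $q>k/8$. At most $\min\{p,2k\rho\}$ arms are output at level $\rho$, and $\iota$ is injective. By Cauchy–Schwarz, the contribution is at most
$$\frac{Cb^{2/3}}{\theta_\lambda^2}\sum_{\rho\le1}\sqrt{p\min\{p,2k\rho\}}\;\rho^{-1/3}\le\frac{Cb^{2/3}p^{2/3}k^{1/3}}{\theta_\lambda^2}\le\frac{C\Phi b^{2/3}}{\theta_\lambda^2}.$$
Here the summands decay geometrically on both sides of $\rho=p/(2k)$.

Suppose next that $q\le k/8$, so that $k\ge8$. We claim that for each lower arm $a$ and each $\rho\le1$,
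$$\mathbb P[\mathcal G,\ a\text{ is output at level }\rho]\le3\rho.\tag{21}$$
To see this, order the arms of $H\cup\{a\}$ by increasing $Q_i=\sup_{n<T_i}F^\rho_{i,n}$, using the algorithm's order for ties. In the first block the algorithm minimizes $F_i$. At the last pull of $a$ we have $F_a=Q_a$, while every active top arm has $F_i\le Q_i$. So if $a$ is the $j$-th output, its rank is at most $j\le2k\rho$.

The index is nondecreasing in $z_{i,n}$, and $T_i$ is nonincreasing in each reward. Hence $Q_i$ is nonincreasing in each reward of arm $i$. Under a monotone coupling, lowering all top means to $\mu_a$ can therefore only decrease the rank of $a$. After this change the rank is uniform on $[p+1]$. The probability in (21) is thus at most $2k\rho/(p+1)\le3\rho$.

At the end of the first block, $|\mathcal P|\ge p-(k+1)(1-1/e)\ge k/8$. Average over $\iota$, and then use Cauchy–Schwarz with (21). The contribution is at most
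$$\sum_{a\text{ lower}}\sum_{\rho\le1}\sqrt{3\rho}\;\Big\|\frac8k\sum_{i\in H}e_i^\rho\Big\|_2\le\frac{Cqb^{2/3}}{\theta_\lambda^2}\sum_{\rho\le1}\rho^{1/6}\le\frac{C\Phi b^{2/3}}{\theta_\lambda^2},$$
since $\Phi\ge q$ in this case.

*Step 6: collecting the terms.* We have shown that
$$\mathbb E[\sigma1_{\mathcal G}]\le\sum_{i\in H}\mathbb E[T_i]+\frac C{\theta_\lambda^2}\Big(p\Lambda_\lambda+q\log(p+1)+qw_*^2+\Phi b^{2/3}\Big).$$
The largest level is at most $2\max\{1/b,\log(k/q)\}$, and $\log(k/q)\le p/q$. Therefore
$$q^3w_*^6\le4q^3+4b^2\min\{qp^2,\ q^3\log(k/q)\}\le4q^3+4b^2\Phi^3 .$$
So $qw_*^2\le C(q+\Phi b^{2/3})$. Finally, $b\le C(L+\log K)$, and
$$\Phi(\log K)^{2/3}\le k^{1/3}(p\log K)^{2/3}\le k+p\log K .$$
The right side is absorbed by $q\log(p+1)+p\Lambda_\lambda$. ∎

*Proof of Theorem 3.* By Hoeffding's inequality, all empirical means in Step 1 are within $\gamma$ of their expectations, except with probability $2/(Kb^2)$. Condition on such an outcome. The groups are then intervals of the true order, they are processed in that order, and every cut is a group boundary. The right side of (2) is nondecreasing in $p$ and $q$. We may therefore assume that the group containing arm $\lambda$ is exactly $\{\lambda-p+1,\dots,\lambda+q\}$.

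Call the run *regular* if Step 1 is accurate in this sense, no arm $i\le\lambda-p$ ever crosses the lower boundary, and the event $\mathcal G$ of Lemma 8 holds. The run is irregular with probability at most
$$\frac3{Kb^2}+Ke^{-b_0}\le\frac C{KL^2}.$$

In a regular run, the main routine makes its $\lambda$-th output after $Kn_0+\sum_{i\le\lambda-p}T_i+\sigma$ pulls. Its $t$-th pull occurs by round $(1+1/L)t$. By Lemmas 5 and 8, regular runs contribute at most the right side of (2).

In every run, $\tau_\lambda\le(\lceil L\rceil+1)K\sum_{i\le\lambda}T_i'$, where $T_i'$ is the certification time of arm $i$ in the backup. These times are independent of whether the run is regular. By Lemma 5, irregular runs contribute at most
$$\frac C{KL^2}\cdot LK\lambda\cdot\frac{L+\Lambda_\lambda}{d_\lambda}\le\frac{C\lambda\Lambda_\lambda}{\Delta_\lambda^2}.$$
This proves (2).

For $\tau_{\rm stop}$, Step 2 pulls each arm only until it first crosses one of the two boundaries. Lemma 5 bounds the expected number of these pulls by $(L+C\Lambda_i)/d_i$. Adding the $Kn_0$ pulls of Step 1 and multiplying by $1+1/L$ completes the proof. ∎
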